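# Coarsening with a near-optimal number of columns for the relative-error partial SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far a matrix can be coarsened if the top $k$ left singular vectors of the coarse matrix are to replace those of the original. Ubaru and Saad proved additive error bounds for coarsening by column matching, with no bound on the number of coarse columns. Rescaled column selection gives relative error $\epsilon$ with $O(k/\epsilon^2)$ columns. We show that every matrix has a coarsening with $O(\min\{k/\epsilon^2,\ k^{3/2}/\epsilon\})$ columns that gives relative error $\epsilon$ in the Frobenius norm, along with a corresponding spectral norm bound. Only $k$ of the coarse columns are obtained by merging. We also prove that this size is optimal among all coarsenings, up to a factor $O(\sqrt{\log(k/\epsilon)})$, when $k$ exceeds a constant multiple of $\log(k/\epsilon)$.

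## 1 Introduction

A large data matrix $A\in\mathbb R^{m\times n}$ is often replaced by a matrix with far fewer columns, whose dominant singular subspace is then used in place of that of $A$. Coarsening builds such a matrix by representing disjoint groups of columns by one column each. Formally, a *coarsening* of $A$ with $c$ columns is a matrix $C=AS$, where $S\in\mathbb R^{n\times c}$ has at most one nonzero entry in each row. This covers column sampling, as well as any number of levels of matching in which a pair is replaced by a linear combination of its members. A coarsening never has more nonzero entries than $A$.

Let $H_k$ hold $k$ orthonormal eigenvectors of $CC^T$ for its $k$ largest eigenvalues, and let $A_k$ be a best rank $k$ approximation of $A$. Ubaru and Saad [1] match two columns when the tangent of their angle is at most $\epsilon$, and keep a rescaled copy of one of them. Their main theorem, whose proof treats matched columns as having equal norms, states that after one level
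$$\|A-H_kH_k^TA\|_F^2\le\|A-A_k\|_F^2+6k\epsilon\|A\|_F^2,\qquad \|A-H_kH_k^TA\|_2^2\le\|A-A_k\|_2^2+6\epsilon\|A\|_F^2 .$$
The error terms can be much larger than the optimal error. Also, no column is removed unless some columns are nearly parallel, and the number of columns that is needed is left open in [1].

We study this number for the stronger guarantees
$$\|A-H_kH_k^TA\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2, \tag{1}$$
$$\|A-H_kH_k^TA\|_2^2\le(1+\epsilon)\|A-A_k\|_2^2+\frac\epsilon k\|A-A_k\|_F^2. \tag{2}$$
To our knowledge, the best earlier bound for any type of coarsening is $O(k/\epsilon^2)$, due to Cohen, Elder, Musco, Musco and Persu [2]. We replace the angle criterion by a different rule and obtain $O(k^{3/2}/\epsilon)$ columns for $\epsilon\le k^{-1/2}$. We then prove a lower bound which shows that the exponent $3/2$ cannot be reduced.

Section 2 reviews earlier work and the tools that we use. Section 3 describes the coarsening algorithm. Section 4 proves the error bounds and the lower bound.

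## 2 Background

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. Projectors are orthogonal, and all implied constants are absolute.

### 2.1 Sampling and sketching

Sampling by column norms gives additive errors proportional to $\|A\|_F^2$ [3]. Projection-cost preserving sketches give relative error, with $O(k\log k/\epsilon^2)$ sampled columns or $O(k/\epsilon^2)$ deterministically selected ones [2, 4]. Recent coresets for $\ell_p$ subspace approximation also have size quadratic in $1/\epsilon$ [5].

Sizes linear in $1/\epsilon$ are known for two other problems. In column subset selection, $O(k/\epsilon)$ columns *span* a good rank $k$ approximation [6], but one must return to $A$ to find it inside the span. Sparse sketches of the form $AS$, random or learned, are commonly used in the same way [7, 8]. Frequent Directions achieves (1) with $O(k/\epsilon)$ columns [9], but each of them may be a dense combination of all columns of $A$.

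### 2.2 Sparsification and discrepancy

We use two results on vectors $w_1,\dots,w_n\in\mathbb R^m$. The first is the stable rank form, due to Cohen, Nelson and Woodruff, of the Batson–Spielman–Srivastava theorem.

**Fact 1** [10]. *Suppose that $\sum_iw_iw_i^T\preceq I$ has trace at most $s$, with $s\ge1$, and let $0<\xi<1/2$. In polynomial time one can find $t_i\ge0$, of which $O(s/\xi^2)$ are nonzero, such that $\|\sum_i(t_i-1)w_iw_i^T\|\le\xi$.*

The second, due to Kyng, Luh and Song, strengthens the Marcus–Spielman–Srivastava solution of the Kadison–Singer problem.

**Fact 2** [11, Cor. 1.6]. *There are signs such that $\|\sum_i\pm w_iw_i^T\|\le4\|\sum_i(w_iw_i^T)^2\|^{1/2}$.*

For rational input, Ezeunala and Jiang [12] find such signs in polynomial time with 13 in place of 4. We work with the constant 14, which leaves room for rounding.

### 2.3 Random rotations

**Fact 3** [13, Thm. 5.17]. *If $O$ is uniform on $SO(d)$ and $\phi$ is $L$-Lipschitz for the Frobenius norm, then $\Pr[\phi(O)\ge\mathbb E\phi+t]\le e^{-(d-2)t^2/(24L^2)}$ for $t>0$.*

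Let $d\ge4$, let $0\preceq Y\preceq I_d$, and let $J_0$ be a projector of rank $\ell$. The function $O\mapsto\|Y^{1/2}OJ_0\|_F^2$ is $2\sqrt\ell$-Lipschitz. Hence there is an absolute constant $a>0$ such that a uniformly random projector $J$ of rank $\ell$ satisfies
$$\Pr\big[\operatorname{tr}(JY)\ge\ell\,(\operatorname{tr}(Y)/d+0.01)\big]\le e^{-a\ell d}. \tag{3}$$

## 3 Coarsening

Let $M=AA^T$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_j$. Put
$$U_k=[u_1,\dots,u_k],\qquad P=U_kU_k^T,\qquad \tau=\|A-A_k\|_F^2 .$$
If $\tau=0$, a basis chosen among the columns gives zero error. We therefore assume $\tau>0$.

The algorithm uses the fact that $CC^T$ need not approximate $M$ to accuracy $\epsilon$. If $N\succeq0$ and $NP=0$, then $U_k$ still spans a dominant eigenspace of $M-N$. We first select columns that slightly *underestimate* $M$, with an accuracy of only about $k^{-1/2}$. It then suffices to restore the action of the deficit on $U_k$. The Nyström approximation of the deficit does this with rank $k$, and we build its $k$ columns from $k$ disjoint groups of unused columns. Preserving prescribed vectors is a familiar principle in aggregation multigrid [14].

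The computation is done after a change of coordinates. For $0<\rho\le1$, define
$$\omega=\rho\tau/k,\qquad B=(M+\omega I)^{1/2},\qquad R=\rho BP+\omega B^{-1}(I-P). \tag{4}$$
The matrices $M,P,B,R$ commute, and $0\prec R\preceq B$. Let $\bar a_i$ be the columns of $R^{-1}A$. Write $\bar M_J=\sum_{i\in J}\bar a_i\bar a_i^T$ and $\bar M=R^{-1}MR^{-1}$.

**Algorithm 1: Coarsening with $k$ merged columns.**

*Input:* $A$, $k$ and $0<\epsilon\le k^{-1/2}$. Set $\rho=\epsilon\sqrt k$, $\beta=1/(90000\sqrt k)$ and $\alpha=(\beta/200)^2$.

1. *Retain.* Start with $L=\{1,\dots,n\}$. While some $i\in L$ has $\bar a_i^T(I+\bar M_L)^{-1}\bar a_i>\alpha$, remove $i$ from $L$ and append $\bar a_i$ to $\bar C$. Then set $K=I+\bar M_L$ and $w_i=K^{-1/2}\bar a_i$.
2. *Split.* Divide $L$ into $L_0$ and $L_1$ by the signs that Fact 2 gives for the $w_i$. Keep halving $L_1$ in the same way, level by level, until it has at least $k$ parts. Call $k$ of them $I_1,\dots,I_k$.
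3. *Sparsify.* Apply Fact 1 to $(w_i)_{i\in L_0}$ with $\xi=\beta/4$. Append $\sqrt{2(1-\beta)t_i}\,\bar a_i$ to $\bar C$ whenever $t_i>0$. Set $\hat M=2\sum_{i\in L_0}t_i\bar a_i\bar a_i^T$.
4. *Form the deficit.* Set $D=\bar M_L+\beta I-(1-\beta)\hat M$ and $Z=DU_k(U_k^TDU_k)^{-1/2}$.
5. *Merge.* Let $\Pi_j$ project onto the orthogonal complement of $\operatorname{span}\{\bar a_i:i\in I_j\}$. Draw $O=[o_1,\dots,o_k]$ uniformly from $SO(k)$ until $F=[\Pi_1Zo_1,\dots,\Pi_kZo_k]$ has norm at most $44\sqrt\beta$. Append the columns of $ZO-F$ to $\bar C$.

*Output:* $C=R\bar C$.

The $j$th column of $ZO-F$ is a combination of the $\bar a_i$ with $i\in I_j$. The index sets used in steps 1, 3 and 5 are disjoint, so $C$ is a coarsening of $A$. Step 1 is a regularized form of the outlier removal of Dunagan and Vempala [15]. Its scores are ridge leverage scores [4], and we count its iterations with a determinant, as in [16].

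**Computational cost.** With the algorithm of [12] in step 2, the expected running time is polynomial, in real arithmetic with exact eigendecompositions. The algorithm uses the SVD of $A$. Its purpose is thus to produce a small sparse summary, and it does not speed up the first computation of the SVD. We have not optimized the constants.

## 4 Analysis

### 4.1 Error bounds

The first lemma shows that the rotation in step 5 keeps the errors of different groups from accumulating.

**Lemma 1.** *Let $E_1,\dots,E_k\in\mathbb R^{m\times k}$ have norm at most 1, and let $O$ be uniform on $SO(k)$. With probability at least $1/2$, we have $\|[E_1o_1,\dots,E_ko_k]\|\le22$.*

**Proof.** The norm is always at most $\sqrt k$, so assume $k\ge4$. For a unit vector $y$, the function $\phi(O)=\|\sum_jy_jE_jo_j\|$ is 1-Lipschitz by Cauchy–Schwarz. Since $\mathbb E\,o_io_j^T=0$ for $i\ne j$, we have $\mathbb E\phi^2\le1$. Fact 3 gives $\Pr[\phi\ge11]\le e^{-2k}$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^k$ points. The norm is at most twice the maximum over the net. ∎

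We can now describe the Gram matrix of the output.

**Lemma 2.** *Algorithm 1 returns a coarsening with $O(k^{3/2}/\epsilon)$ columns such that, with $\gamma=1/(60\sqrt k)$,*
$$CC^T=M-N+\Delta,\qquad N\succeq0,\quad NP=0,\qquad \Delta=B\Gamma R+R\Gamma^TB,\quad\|\Gamma\|\le\gamma. \tag{5}$$

**Proof.** *Number of columns:* Let $h=\log\det(I+\bar M)$. The eigenvalues of $\bar M$ are at most $\rho^{-2}$ for $j\le k$, and equal $(\lambda_j/\omega)(1+\lambda_j/\omega)$ for $j>k$. Hence
$$h\le2k\log(1+1/\rho)+2\sum_{j>k}\log(1+\lambda_j/\omega)\le\frac{2k}\rho+\frac{2\tau}\omega=\frac{4\sqrt k}\epsilon .$$
Each removal in step 1 multiplies $\det(I+\bar M_L)$ by less than $1-\alpha$, and this determinant is always at least 1. So step 1 retains at most $h/\alpha$ columns.

Put $W_J=\sum_{i\in J}w_iw_i^T$. Then $W_L=I-K^{-1}\preceq I$ and $\operatorname{tr}W_L\le\log\det K\le h$. So step 3 adds $O((1+h)/\beta^2)$ columns. Step 5 adds $k$ more, and the total is $O(k(1+h))=O(k^{3/2}/\epsilon)$.

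*The splitting:* Let $e_p$ be the largest value of $\|2^pW_J-W_L\|$ over the sets $J$ obtained from $L$ by $p$ halvings, so that $e_0=0$. Since $\|w_i\|^2\le\alpha$ on $L$, such a set satisfies
$$\Big\|\sum_{i\in J}(w_iw_i^T)^2\Big\|\le\alpha2^{-p}(1+e_p).$$
As long as $e_p\le1/2$, Fact 2 therefore gives
$$e_{p+1}\le e_p+14\sqrt{\alpha2^p(1+e_p)}\le e_p+18\sqrt{\alpha2^p}.$$
All levels used have $2^p<4k$. By induction, $e_p\le44\sqrt{\alpha2^p}\le1/2$ on all of them.

In particular $e_1\le\beta/2$. Together with the error of step 3, this yields
$$-\beta K\preceq\hat M-\bar M_L\preceq\beta K. \tag{6}$$
On the last level we have $2^p\bar M_{I_j}\succeq\bar M_L-K/2=K/2-I$. Multiplying by $\Pi_j$ on both sides gives
$$\Pi_jK\Pi_j\preceq2I. \tag{7}$$

*The merged columns:* We have $D=\beta K+(1-\beta)(\bar M_L-\hat M)$, so (6) gives $\beta^2K\preceq D\preceq2\beta K$. Thus $Z$ is well defined. The matrix $D^{-1/2}ZZ^TD^{-1/2}$ is a projector, and $ZZ^TU_k=DU_k$. Therefore $\bar N=D-ZZ^T$ satisfies $\bar N\succeq0$ and $\bar NP=0$.

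It follows that $ZZ^T\preceq2\beta K$, and (7) gives $\|\Pi_jZ\|\le2\sqrt\beta$. By Lemma 1, each draw in step 5 succeeds with probability at least $1/2$.

Summing the contributions of steps 1, 3 and 5,
$$\begin{aligned}\bar C\bar C^T&=(\bar M-\bar M_L)+(1-\beta)\hat M+(ZO-F)(ZO-F)^T\\&=\bar M-\bar N+(I+\bar M)^{1/2}\bar\Gamma+\bar\Gamma^T(I+\bar M)^{1/2},\end{aligned}$$
where
$$\bar\Gamma=(I+\bar M)^{-1/2}\Big(\tfrac12(\beta I+FF^T)-ZOF^T\Big).$$
Since $K\preceq I+\bar M$, we have $\|\bar\Gamma\|\le\frac12(1+44^2)\beta+44\sqrt2\,\beta\le1031\beta$.

Multiply by $R$ on both sides. This gives the form (5), with $N=R\bar NR$ and $\Gamma=B^{-1}(R^2+M)^{1/2}\bar\Gamma$. Finally, $R^2+M\preceq2B^2$, so $\|\Gamma\|\le1500\beta=\gamma$. ∎

The next lemma explains the choice of $R$ in (4). It needs no gap in the spectrum.

**Lemma 3.** *Suppose that $C$ satisfies (5), with $0<\rho\le1$ and $0<\gamma\le1/60$. Then (1) and (2) hold with $\epsilon=60\gamma\rho$, for every choice of $H_k$.*

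**Proof.** Let $\theta=\lambda_{k+1}$, $Q=H_kH_k^T$ and $X=Q-P$.

*Frobenius norm error:* Let $\mathcal E=\|A-QA\|_F^2-\tau=-\operatorname{tr}(MX)$. Since $Q$ is a dominant eigenprojector of $CC^T$, we have $\operatorname{tr}(CC^TX)\ge0$. Also $\operatorname{tr}(NX)=\operatorname{tr}(NQ)\ge0$. Hence
$$\mathcal E\le\operatorname{tr}(\Delta X)\le2\gamma\|BXR\|_*\le2\gamma\big(\rho\|BXB\|_*+\omega\|BXB^{-1}\|_*\big). \tag{8}$$

Put $x_j=\|Xu_j\|^2$. It equals $1-u_j^TQu_j$ for $j\le k$, and $u_j^TQu_j$ for $j>k$. Thus $\sum_{j\le k}x_j=\sum_{j>k}x_j\le k$, and
$$\mathcal E=\sum_{j\le k}\lambda_jx_j-\sum_{j>k}\lambda_jx_j=\sum_j|\lambda_j-\theta|\,x_j .$$
Since $x_j\le1$ and $k\omega\le\tau$, it follows that
$$\|XB\|_F^2=\sum_j(\lambda_j+\omega)x_j\le\mathcal E+4\tau .$$

Split $BXB$ into blocks according to $P$ and $I-P$. One diagonal block is negative semidefinite and the other is positive semidefinite. Their nuclear norms add up to $\|XB\|_F^2$. For the off-diagonal block, write
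$$(I-P)BXBP=(I-P)(B-\sqrt\omega I)XBP+\sqrt\omega\,(I-P)XBP .$$
Here $\|(I-P)(B-\sqrt\omega I)\|_F^2\le\tau$, and the second term has rank at most $k$. So each term has nuclear norm at most $\sqrt\tau\,\|XB\|_F$. We obtain
$$\|BXB\|_*\le\|XB\|_F^2+4\sqrt\tau\,\|XB\|_F\le2\|XB\|_F^2+4\tau\le2\mathcal E+12\tau. \tag{9}$$

Next, let $b_j=\sqrt{\lambda_j+\omega}$. Then $(b_i-b_j)^2\le|\lambda_i-\lambda_j|\le|\lambda_i-\theta|+|\lambda_j-\theta|$, so
$$\|BX-XB\|_F^2=\sum_{i,j}(b_i-b_j)^2(u_i^TXu_j)^2\le2\mathcal E .$$
The matrix $BXB^{-1}=X+(BX-XB)B^{-1}$ has rank at most $2k$. Therefore
$$\omega\|BXB^{-1}\|_*\le\omega\sqrt{2k}\,\big(\sqrt{2k}+\sqrt{2\mathcal E/\omega}\big)\le3k\omega+\mathcal E .$$
Inserting this and (9) into (8) gives $\mathcal E\le2\gamma(3\mathcal E+15\rho\tau)$. Hence $\mathcal E\le60\gamma\rho\tau$.

*Spectral norm error:* Put
$$\nu=\omega+\rho\theta,\qquad\mu=\frac\nu{\theta+\omega}\in[\rho,1],\qquad\Omega=|M-\theta I|+\nu I .$$
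Comparing eigenvalues gives
$$\mu B^2\preceq\Omega,\qquad\rho^2B^2\preceq\mu\Omega,\qquad R^2\preceq\mu\Omega. \tag{10}$$
For the last inequality and $j>k$, we use $\omega(\theta+\omega)\le(\lambda_j+\omega)(\theta-\lambda_j+\omega)$. By (10), $\pm\Delta\preceq2\gamma\Omega$. Thus the Rayleigh quotient of $CC^T$ on the range of $I-P$ is at most $\theta+2\gamma\nu$, and so is $\lambda_{k+1}(CC^T)$.

Let $V$ be an orthonormal basis of the range of $I-Q$. Set $\theta'=\theta+3\gamma\nu$ and $D_2=\theta'I-V^TCC^TV$. Then $\gamma\nu I\preceq D_2\preceq\theta'I$. Writing $(\cdot)_+$ for the positive part, let
$$e=\|(M-\theta I)_+^{1/2}V\|^2 .$$
Since $\|A-QA\|^2\le\theta+e$ and $\nu=\rho(\theta+\tau/k)$, it suffices to prove $e\le60\gamma\nu$.

We have
$$\Omega=\theta I-M+2(M-\theta I)_++\nu I,\qquad \theta I-M\preceq\theta'I-CC^T+2\gamma\Omega .$$
Therefore $(1-2\gamma)V^T\Omega V\preceq D_2+(2e+\nu)I$, which gives
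$$V^T\Omega V\preceq\frac{3(e+\nu)}{\gamma\nu}\,D_2. \tag{11}$$

Let $U$ hold the $u_j$ with $\lambda_j>\theta'$. All of these have $j\le k$. If there are none, then $e\le3\gamma\nu$ and we are done. Otherwise put $D_1=U^TMU-\theta'I\succ0$, $B_1=U^TBU$ and $Y=U^TV$. The range of $V$ is invariant under $CC^T$, and $U^TN=0$. Computing $U^TCC^TV$ in two ways, we find
$$D_1Y+YD_2=-B_1\Xi,\qquad\Xi=U^T(\Gamma R+\rho\Gamma^TB)V. \tag{12}$$
By (10), $\Xi^T\Xi\preceq4\gamma^2\mu V^T\Omega V$. By (11), then,
$$\|\Xi D_2^{-1/2}\|^2\le\frac{12\gamma(e+\nu)}{\theta+\omega}.$$

Set $s=2(\theta'+\omega)$, $F_1=D_1(sI+D_1)^{-1}$, $F_2=D_2(sI-D_2)^{-1}$ and $\hat Y=D_1^{1/2}Y$. Equation (12) becomes
$$F_1\hat Y+\hat YF_2=F_1^{1/2}\Theta F_2^{1/2},\qquad\Theta=-s(sI+D_1)^{-1/2}B_1\,\Xi D_2^{-1/2}(sI-D_2)^{-1/2}.$$
We use a standard argument for structured Sylvester equations (cf. [17]). Testing with a top pair $x,y$ of singular vectors of $\hat Y$ gives
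$$\|\hat Y\|\,(x^TF_1x+y^TF_2y)\le\|\Theta\|\,(x^TF_1x)^{1/2}(y^TF_2y)^{1/2},$$
so $\|\hat Y\|\le\|\Theta\|/2$.

Now $B_1^2\preceq sI+D_1$, $sI-D_2\succeq(s/2)I$ and $s/2\le(1+3\gamma)(\theta+\omega)$. Hence
$$\|\hat Y\|^2\le\frac s2\,\|\Xi D_2^{-1/2}\|^2\le13\gamma(e+\nu).$$
Finally, $e\le3\gamma\nu+\|\hat Y\|^2\le16\gamma\nu+13\gamma e$, so $e\le60\gamma\nu$. ∎

**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$, $1\le k\le m$ and $0<\epsilon<1$. There is a coarsening $C$ of $A$ with*
$$c=O\big(\min\{k/\epsilon^2,\ k^{3/2}/\epsilon\}\big)$$
*columns such that (1) and (2) hold for every choice of $H_k$. All but at most $k$ columns of $C$ are rescaled columns of $A$.*

**Proof.** For $\epsilon\le k^{-1/2}$, combine Lemmas 2 and 3, noting that $60\gamma\rho=\epsilon$.

For larger $\epsilon$, the minimum is the bound $k/\epsilon^2$ of [2], and we include a short derivation. Take $\rho=1$ and $\xi=\epsilon/24$. Since $\|B^{-1}A\|\le1$ and $\|B^{-1}A\|_F^2\le2k$, Fact 1 gives $O(k/\epsilon^2)$ rescaled columns with $\pm(CC^T-M)\preceq\xi B^2$.

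Inequality (9) holds for every projector $Q$ of rank $k$. Thus $\mathcal E\le\operatorname{tr}((CC^T-M)X)\le\xi(2\mathcal E+12\tau)$, which gives (1). For a unit vector $z$ orthogonal to $H_k$,
$$(1-\xi)z^TMz-\xi\omega\le\lambda_{k+1}(CC^T)\le(1+\xi)\lambda_{k+1}+\xi\omega,$$
which gives (2). ∎

Inequalities (1) and (2) imply both inequalities of [1] with the same $\epsilon$, and Theorem 1 assumes nothing about the angles or norms of the columns. For $\epsilon\le k^{-1/2}$, it reduces the size in [2] by a factor of order $1/(\epsilon\sqrt k)$.

### 4.2 A lower bound on the number of columns

The lower bound rests on a counting idea. Locating a $k$-dimensional subspace of $\mathbb R^d$ takes about $kd$ bits, whereas a coarsening of $n$ columns is described by about $n\log n$ bits. Nearly equal singular values of $C$ need care, because they make $H_k$ sensitive to arbitrarily small changes in $S$.

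Fix a sufficiently small absolute constant $\kappa_1>0$. Let $d$ be even, and assume
$$k\le\kappa_1d,\qquad d\le\kappa_1n,\qquad n\log n\le\kappa_1kd,\qquad c\le\kappa_1n. \tag{13}$$
Put $\delta=2000\sqrt{d/n}$ and $\eta=\delta/36$. Then $\delta\le1/2$ and $\delta^2c\le ad/2$, with $a$ as in (3).

In $\mathbb R^{d+n}$, let $\Pi$ and $P_0$ project onto the first $d$ and the first $k$ coordinates. Projectors on $\mathbb R^d$ are extended by zero. Let $G\in\mathbb R^{d\times n}$ have independent $N(0,1/n)$ entries, and define
$$A_0=\begin{bmatrix}G\\ n^{-1}I_n\end{bmatrix},\qquad A=(I+\delta P_0)^{1/2}A_0 .$$

For a matrix $C$ with $d+n$ rows, let $Q(C)$ be the eigenprojector of $CC^T$ for the interval $[1-\eta,\infty)$. We call $C$

- *aligned* if $\lambda_{k+1}(CC^T)\le1+\eta$ and $\operatorname{tr}(P_0Q(C))\ge0.98k$;
- *flat* if $\lambda_{k+1}(CC^T)\le1+\eta$ and $\operatorname{tr}(\Pi Q(C))\ge0.97d$.

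**Lemma 4.** *Fix $S\in\mathbb R^{n\times c}$ with at most one nonzero entry in each row. Then $AS$ is aligned with probability at most $2e^{-akd/4}$.*

**Proof.** *Change of measure:* We use the usual second moment comparison for spiked Gaussian models. Let $J$ be a projector of rank $\ell$ on $\mathbb R^d$. The columns of $GS$ are independent spherical Gaussian vectors. Multiplication by $(I+\delta J)^{1/2}$ scales the variance of at most $\ell c$ independent coordinates by $1+\delta$. For each of them, the likelihood ratio has second moment $(1-\delta^2)^{-1/2}\le e^{\delta^2}$. By Cauchy–Schwarz, every measurable set $\mathcal B$ satisfies
$$\Pr[(I+\delta J)^{1/2}A_0S\in\mathcal B]^2\le e^{\delta^2\ell c}\,\Pr[A_0S\in\mathcal B]. \tag{14}$$

*Flat matrices are rare:* Fix a matrix $C$. Suppose that $J$ and $J'$ are projectors of rank $d/2$ on $\mathbb R^d$, and that both $(I+\delta J)^{-1/2}C$ and $(I+\delta J')^{-1/2}C$ are flat. We claim that $\operatorname{tr}(JJ')\ge0.3d$.

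Let $Q=Q((I+\delta J)^{-1/2}C)$. The matrix $Q\Pi Q$ has rank at most $d$, norm at most 1 and trace at least $0.97d$. So at least $0.94d$ of its eigenvalues are at least $1/2$. In the span of their eigenvectors, impose the $d/2$ conditions $(\Pi-J)y=0$, and put $x=(I+\delta J)^{-1/2}y$. We obtain a space of dimension at least $0.44d$ on which
$$\Pi x=Jx,\qquad\|\Pi x\|^2\ge\tfrac13\|x\|^2,\qquad\|C^Tx\|^2\ge(1-\eta)\big(\|x\|^2+\delta\|\Pi x\|^2\big).$$
The eigenvalue condition for $J'$ shows that, on a subspace of codimension $k$,
$$\|C^Tx\|^2\le(1+\eta)\big(\|x\|^2+\delta\|J'x\|^2\big).$$
The intersection has dimension at least $0.4d$. On it,
$$\delta\big(\|\Pi x\|^2-\|J'x\|^2\big)\le3\eta\|x\|^2\le\frac\delta4\|\Pi x\|^2 .$$
The projector $\Pi$ maps this intersection injectively into the range of $J$, and $\|J'z\|^2\ge\frac34\|z\|^2$ on the image. This proves the claim.

By the claim and (3), for each fixed $C$ a uniformly random $J$ makes $(I+\delta J)^{-1/2}C$ flat with probability at most $e^{-ad^2/2}$. Apply (14) to $\mathcal B=\{C:(I+\delta J)^{-1/2}C\text{ is flat}\}$ and average over $J$:
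$$\Pr[A_0S\text{ is flat}]^2\le e^{\delta^2cd/2-ad^2/2}\le e^{-ad^2/4}\le e^{-2akd}.$$

*Aligned matrices are rare:* Let $Y$ be the leading $d\times d$ block of $Q(A_0S)$. Its law is invariant under orthogonal conjugation. If $A_0S$ is aligned but not flat, then $\operatorname{tr}Y<0.97d$ and $\operatorname{tr}(P_0Y)\ge0.98k$. By (3), this has probability at most $e^{-akd}$. So $A_0S$ is aligned with probability at most $2e^{-akd}$. Now (14) with $J=P_0$ gives $\Pr[AS\text{ is aligned}]^2\le2e^{-akd/2}$. ∎

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. If $0<\epsilon\le\kappa$ and $\log(k/\epsilon)\le\kappa k$, then there is a matrix $A$ such that every coarsening $C$ of $A$ with*
$$c\le\kappa\min\Big\{\frac k{\epsilon^2},\ \frac{k^{3/2}}{\epsilon\sqrt{\log(k/\epsilon)}}\Big\}$$
*columns violates (1). The violation occurs for every choice of $H_k$ if $\operatorname{rank}C\ge k$, and for some choice otherwise.*

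**Proof.** *Parameters:* Let $\Lambda=\log(k/\epsilon)$, and let $n_0\ge k/\epsilon$ be the minimum in the statement. Take $n=\lfloor\kappa_1n_0/4\rfloor$, and let $d$ be the largest even integer with $dn\le k^2/\epsilon^2$.

For small $\kappa$ we have $n\ge\kappa_1n_0/8$ and $d\ge k^2/(2\epsilon^2n)\ge k/\kappa_1$. Using $\log n\le2\Lambda$, we also get
$$\frac{n\log n}{kd}\le\frac{4\epsilon^2n^2\Lambda}{k^3}\le\kappa_1,\qquad\frac dn\le\frac{64}{\kappa_1^2}\max\Big\{\epsilon^2,\frac\Lambda k\Big\}\le\kappa_1 .$$
So (13) holds when $\kappa$ is small enough. By adding zero columns, we may assume $c=\lfloor\kappa_1n\rfloor$.

*A net of coarsenings:* For each $S$, partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_c$, possibly empty, that contain the supports of its columns. Let $\hat S$ be the matrix $\begin{bmatrix}S\\ I_c\end{bmatrix}$ with its columns scaled to unit length. Its $g$th column ranges over an open hemisphere in a space of dimension $|I_g|+1$, and it determines the $g$th column of $S$.

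For each partition, choose an $n^{-3}$-net inside each hemisphere. This gives a family $\mathcal N$ of at most $c^n(3n^3)^{n+c}\le n^{9n}$ matrices. Since different columns have disjoint supports, every $S$ has some $S'\in\mathcal N$ with $\|\hat S-\hat S'\|\le n^{-3}$.

*Choice of $A$:* With probability at least $1-2e^{-d/2}$, all singular values of $G$ are within $2\sqrt{d/n}$ of 1 [18, Cor. 5.35]. By Lemma 4 and (13), we can fix such a $G$ for which no $AS'$ with $S'\in\mathcal N$ is aligned. Then $\|A_0A_0^T-\Pi\|\le6\sqrt{d/n}$, and
$$\|AA^T-\Pi-\delta P_0\|\le9\sqrt{d/n},\qquad\|A\|_F^2<2d. \tag{15}$$
All $n$ singular values of $A$ lie in $[1/n,2]$.

*Passing to the net:* Let $C=AS$ be any coarsening with $c$ columns, and let $r=\min\{k,\operatorname{rank}C\}$. If $C\neq0$, scale $S$ so that $\sigma_r(C)=1$. Let $Q$ project onto the first $r$ columns of $H_k$. Take $S'\in\mathcal N$ as above and put $C'=AS'$.

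Let $\hat A=\operatorname{diag}(A,I_c)$. The matrices $\hat A\hat S$ and $\hat A\hat S'$ differ by at most $2n^{-3}$ in norm, and their smallest singular values are at least $1/n$. So the projectors onto their ranges differ by at most $2n^{-2}$. The leading blocks of these projectors are $f(CC^T)$ and $f(C'C'^T)$, where $f(t)=t/(1+t)$. Thus
$$\|f(CC^T)-f(C'C'^T)\|\le2n^{-2}.$$

We have $\eta\ge n^{-1/2}$, $f(1+\eta)\ge\frac12+\frac\eta6$ and $f(1-\eta)\le\frac12-\frac\eta4$. Weyl's inequality gives $\lambda_{k+1}(C'C'^T)\le1+\eta$. Since $C'$ is not aligned, $\operatorname{tr}(P_0Q(C'))<0.98k$. The Davis–Kahan $\sin\Theta$ theorem gives
$$\|(I-Q(C'))Q\|\le\frac8{n^2\eta}\le0.005 .$$
Hence $\|Qx\|^2\le\|Q(C')x\|^2+0.01$ for every unit vector $x$, and $\operatorname{tr}(P_0Q)<0.99k$. If $r<k$, choose the remaining columns of $H_k$ orthogonal to the range of $P_0$. In both cases, $\operatorname{tr}(P_0H_kH_k^T)<0.99k$.

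*The error:* By (15),
$$\begin{aligned}\|A-H_kH_k^TA\|_F^2-\|A-A_k\|_F^2&\ge\operatorname{tr}\big(AA^T(P_0-H_kH_k^T)\big)\\&\ge0.01\,\delta k-18k\sqrt{d/n}=2k\sqrt{d/n}.\end{aligned}$$
Since $dn\le k^2/\epsilon^2$, the last quantity is at least $2d\epsilon$, which exceeds $\epsilon\|A-A_k\|_F^2$. ∎

Theorem 2 puts no restriction on the group sizes, the coefficients, the number of levels or the running time. Some condition relating $k$ and $\epsilon$ is necessary, because for $k=1$ the single column $AA^Tu_1$ already gives the exact answer.

## 5 Conclusion

Allowing $k$ merged columns lowers the known size of a coarse matrix for the relative-error partial SVD from $O(k/\epsilon^2)$ to $O(\min\{k/\epsilon^2,k^{3/2}/\epsilon\})$. In the range of Theorem 2, this is optimal up to a factor $O(\sqrt{\log(k/\epsilon)})$. At high accuracy, the requirement that each input column be used only once thus costs a factor of about $\sqrt k$ over dense sketches.

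We leave open the logarithmic gap, the optimal size when $\epsilon$ is exponentially small in $k$, and whether the same size can be reached without first computing an SVD.
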